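# Exact Equation of Motion for Gradient Descent: Counter Terms with Zero Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct autonomous differential equations whose solutions pass exactly through the iterates of gradient descent (GD). Miyagawa's Equation of Motion (EoM) adds a counter term to gradient flow (GF), but that term is a formal power series which need not converge. Its truncations leave an error, and the best general bounds make this error exponentially small for analytic losses. We prove that the series is the asymptotic expansion of a true counter term with zero error in three settings. The first covers every smooth loss, away from critical points. The second covers the whole basin of possibly non-isolated minima, for every learning rate below the inverse smoothness constant; there the counter term is smooth and canonical. The third covers Morse–Smale losses at small learning rates, where one continuous, uniquely solvable equation reproduces every GD trajectory in a sublevel set for all time. Continuity cannot be improved to $C^1$ in the third setting. We also determine the leading error of every truncated EoM uniformly in time.

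## 1 Introduction

We start from the question that motivates this work. An equation of motion should predict where a system will be at any later time. GD evolves in discrete steps, while the equations used to study it evolve continuously. Can such an equation predict GD without any error?

Miyagawa [1] approached this question by adding a counter term $\xi$ to GF. The main theorem of [1] (Theorem 3.3 there) solves a functional integral equation for $\xi$ to all orders in the learning rate $\eta$. The solution is formal. As noted in [1], the series may diverge and has to be truncated.

There is good reason to expect that some error must remain, since few diffeomorphisms are time maps of smooth flows [9]. Backward error analysis therefore aims at small errors. We show that for GD the error can be removed, and that the formal series still describes the resulting equation to all orders.

We make four contributions.

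1. For every smooth loss and small $\eta$, we solve the integral equation exactly on any compact set without critical points (Theorem 3.1).
2. If the Hessian is at most $L$, we solve it exactly on the entire basin of the Morse–Bott minima, for all $\eta<1/L$. The solution is unique under a natural normalization and is jointly smooth down to $\eta=0$ (Theorem 3.2).
3. For Morse–Smale losses and small $\eta$, we solve it exactly on a whole sublevel set, including saddles and the boundaries between basins (Theorem 3.3). The solution is continuous, and a $C^1$ solution need not exist (Theorem 3.4).
4. We obtain the leading error of each truncated EoM with a remainder that is uniform over all steps (Corollary 4.1).

## 2 Related Work

The formal counter term comes from backward error analysis [2]. Its first term underlies implicit gradient regularization [3]. Arbitrary finite orders are treated in [1] and, with momentum and over finite time horizons, in [4]. For analytic maps, optimal truncation gives a one-step error $O(e^{-c/\eta})$ [5, 6, 7]. Gelfreich and Vieiro [8] give a recent version with explicit vector fields and constants. In our settings the error is zero, and analyticity is not needed.

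Exact descriptions are known in special cases. The principal flow [10] is exact for quadratic losses. A discretization can be represented exactly by a rapidly forced, time-dependent equation [11]. Autonomous exact equations exist near a single non-equilibrium point [12]; Theorem 3.1 extends this flow-box theorem, for GD, to arbitrary compact sets without critical points.

Autonomous exact equations also exist near a hyperbolic fixed point with positive multipliers [13, 14]. For fixed $\eta$ and an isolated nondegenerate minimum, the existence part of Theorem 3.2 follows from that result. Non-isolated minima are not hyperbolic, and [14] poses the non-hyperbolic embedding problem as open. Along manifolds of fixed points, Jelbart and Kuehn [15] obtain formal embeddings. Theorem 3.2 gives an exact embedding along manifolds of minima and identifies its Taylor series in $\eta$.

The closest results to Theorem 3.3 are those of Garay [16] and Li [17]. They conjugate the discretization of a gradient-like Morse–Smale flow to its time-$\eta$ map by a homeomorphism. This gives a topological flow, but does not by itself give a differential equation. We obtain a continuous vector field, prove that its solutions are unique, and match it with the formal series to all orders.

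Our proofs borrow several ideas. Matching jets and then removing a flat remainder follows [18, 13, 14]. The use of a right inverse and of a metric on whole orbits is due to Robbin [19]. The link between transversality and the adjoint equation is standard in Morse homology [20], and our estimate for a banded inverse is in the spirit of [21]. Unique integrability of continuous fields in a Morse–Smale setting also appears in [22].

## 3 Exact Equation of Motion

We fix notation (Section 3.1), recall the equation for the counter term (Section 3.2), and solve it (Section 3.3).

### 3.1 Approach and Definitions

Let $E(\theta)=f(\theta)+\frac\lambda2|\theta|^2$ be a $C^\infty$ loss on $\mathbb R^d$ with weight decay $\lambda\ge0$. Put $g=\nabla E$ and $H=Dg$. GD is the iteration $\theta_{k+1}=F_\eta(\theta_k)$, where $F_\eta(\theta)=\theta-\eta g(\theta)$. The EoM is

$$\dot\theta=X_\eta(\theta):=-g(\theta)-\eta\,\xi(\eta,\theta).\tag{1}$$

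For $\theta(0)=\theta_0$, the discretization error is $e_k=\theta(k\eta)-\theta_k$.

We call $\xi$ **exact on a set $D$** if, for each $\theta_0\in D$, Equation (1) has a unique solution on $[0,\eta]$ and $\theta(\eta)=F_\eta(\theta_0)$. Then $e_k=0$ whenever $\theta_0,\dots,\theta_{k-1}\in D$.

A critical point $p$ is a **Morse–Bott minimum** if the critical points near $p$ form a smooth submanifold, and at each of them $H$ is positive semidefinite with kernel equal to the tangent space. Dimension zero is allowed. We write $M$ for the set of all such minima.

### 3.2 What the Counter Term Must Satisfy

By Taylor's formula, a $C^2$ solution of (1) satisfies $\theta(t+\eta)=F_\eta(\theta(t))$ if and only if

$$\xi(\eta,\theta(t))=\int_0^1(1-s)\,\ddot\theta(t+s\eta)\,ds.\tag{2}$$

This is the integral equation of [1] with no remainder. Its formal solution [1, 2] is

$$\sum_{\alpha\ge0}\eta^\alpha\tilde\xi_\alpha,\qquad 
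\tilde\xi_\alpha=\sum_{i=2}^{\alpha+2}\ \sum_{k_1+\dots+k_i=\alpha-i+2}\frac{(-1)^i}{i!}\,\mathcal D_{k_1}\cdots\mathcal D_{k_{i-1}}\Xi_{k_i},\tag{3}$$

where $\Xi_0=g$, $\Xi_{k+1}=\tilde\xi_k$ and $\mathcal D_k=\Xi_k\cdot\nabla$. For example, $\tilde\xi_0=\frac12Hg$.

### 3.3 Exact Solutions to Equation (2)

The first theorem needs only smoothness of the loss.

**Theorem 3.1 (Exact EoM away from critical points).** *Let $K$ be compact, let $E$ be smooth near $K$, and suppose $g\ne0$ on $K$. There are $\eta_0>0$, a neighborhood $W$ of $K$, and $\xi\in C^\infty([0,\eta_0)\times W)$ that is exact on $K$ for every $\eta\in(0,\eta_0)$. Its Taylor series at $\eta=0$ is (3).*

The proof transports the error along orbits until they leave a neighborhood of $K$ (Appendix A.2).

To follow training all the way to convergence, we must include the minima. For $\eta>0$, let $\Omega_\eta$ be the set of initial points from which GD converges to a point of $M$. Define $\Omega_0$ in the same way using GF.

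**Theorem 3.2 (Exact EoM on basins).** *Suppose $H\preceq LI$ on $\mathbb R^d$, with $L>0$. Then*

$$\Omega=\{(\eta,\theta):0\le\eta<1/L,\ \theta\in\Omega_\eta\}$$

*is open in $[0,1/L)\times\mathbb R^d$, and there is $\xi\in C^\infty(\Omega)$ with the following properties.*

1. *For $0<\eta<1/L$ and $\theta_0\in\Omega_\eta$, the solution of (1) exists in $\Omega_\eta$ for all $t\ge0$, and $e_k=0$ for all $k\ge0$.*
2. *The Taylor series of $\xi$ at $\eta=0$ is (3).*
3. *For $q\in M$, we have $X_\eta(q)=0$ and $DX_\eta(q)=\eta^{-1}\log(I-\eta H(q))$.*
4. *For each $\eta\in(0,1/L)$, $X_\eta$ is the only smooth field on $\Omega_\eta$ that has time-$\eta$ map $F_\eta$, vanishes on $M$, and has a Jacobian with real spectrum on $M$.*

The proof constructs the field near $M$ and pulls it back by GD (Appendix A.3).

The third theorem also includes saddles and maxima. Its hypothesis is the Morse–Smale condition, the standard generic assumption for gradient systems [25].

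**Theorem 3.3 (Exact EoM on a whole sublevel set).** *Let $E(\theta)\to\infty$ as $|\theta|\to\infty$, let $a$ be a regular value, and put $K=\{E\le a\}$. Suppose the critical points in $K$ are nondegenerate and their stable and unstable manifolds under GF meet transversally. Then there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, there is a continuous counter term $\xi(\eta,\cdot)$ near $K$ with the following properties.*

1. *For every $\theta_0\in K$, Equation (1) has exactly one solution on $[0,\infty)$. It stays in $K$ and is $C^\infty$ in $t$.*
2. *For every $\theta_0\in K$ and every $k\ge0$, $e_k=0$.*
3. *For every $N$, $\ \sup_K\big|\xi(\eta,\cdot)-\sum_{\alpha<N}\eta^\alpha\tilde\xi_\alpha\big|=O(\eta^N)$ as $\eta\to0$.*

The proof corrects entire orbits at once, by a rule that commutes with time shifts (Appendix A.4). The loss of regularity relative to Theorem 3.2 is unavoidable.

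**Theorem 3.4 (No global $C^1$ counter term).** *Let $E(\theta)=\theta^4/4-\theta^2/2$, which satisfies the hypotheses of Theorem 3.3 for every $a>0$. For no $\eta\in(0,1/2)$ is there a $C^1$ counter term that is exact on $[0,1]$.*

This obstruction is of a classical type [26]. A short proof is in Appendix A.5.

**Discussions.** At a local minimum of a smooth loss, the Morse–Bott condition is equivalent to the local Polyak–Łojasiewicz inequality [23]. It holds, for example, at every zero of an overparameterized least-squares loss where the Jacobian of the residuals is surjective. Neither convexity nor a non-resonance condition is assumed.

The basin $\Omega_\eta$ has full measure if GD always converges and every critical point outside $M$ has a negative Hessian eigenvalue. Indeed, for a $C^1$ map with everywhere invertible Jacobian, the points converging to linearly unstable fixed points form a null set [24].

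The range $\eta<1/L$ is optimal. For $E=L\theta^2/2$ and $\eta\ge1/L$, the map $F_\eta$ is not strictly increasing, so it is not a time map of a flow on $\mathbb R$.

## 4 Discretization Error

An exact EoM turns the comparison of GD with a truncated EoM into a comparison of two differential equations.

### 4.1 Leading Error of Truncations, Uniformly in Time

**Corollary 4.1 (Uniform leading order).** *Assume the hypothesis of Theorem 3.2. Fix an integer $\gamma\ge0$ and use the truncated counter term $\sum_{\alpha<\gamma}\eta^\alpha\tilde\xi_\alpha$ in (1). Let $\theta^{\rm GF}$ be the GF trajectory from $\theta_0\in\Omega_0$, and let*

$$\dot w=-H(\theta^{\rm GF}(t))\,w+\tilde\xi_\gamma(\theta^{\rm GF}(t)),\qquad w(0)=0.$$

*Then $w$ is bounded, and*

$$\sup_{k\ge0}\big|e_k-\eta^{\gamma+1}w(k\eta)\big|=O(\eta^{\gamma+2}),$$

*uniformly for $\theta_0$ in compact subsets of $\Omega_0$.*

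The proof is in Appendix A.6. In the corresponding result of [1], the constants depend on $k$. Here they do not, even though errors tangent to $M$ are not contracted.

### 4.2 Larger Learning Rates

Above $1/L$, GD can oscillate across the minima. Locally, one fixed involution accounts for the oscillation.

**Corollary 4.2 (Exact EoM with a reflection).** *Let $p\in M$ and $\eta>0$. Suppose $\eta\|H(p)\|<2$ and $1/\eta$ is not an eigenvalue of $H(p)$. Near $p$ there are a smooth field $X$ and a smooth involution $\sigma$ commuting with its flow, such that*

$$\theta_k=\sigma^k(\theta(k\eta))\quad(k\ge0),\qquad \dot\theta=X(\theta),\quad\theta(0)=\theta_0,$$

*for all $\theta_0$ sufficiently close to $p$.*

The proof applies our local construction to $F_\eta^2$ (Appendix A.7).

## 5 Application: Scale- and Translation-invariant Layers

We revisit the two examples of [1], with $\lambda>0$.

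**Scale-invariant layers.** Suppose $f$ is smooth on $\{\theta_{\mathcal A}\neq0\}$ and invariant under positive rescaling of the block $\theta_{\mathcal A}$. Then $\theta_{\mathcal A}\cdot g=\lambda|\theta_{\mathcal A}|^2>0$, so there are no critical points. For small $\eta$, Theorem 3.1 gives a smooth exact EoM for all the weights on any compact subset of $\{\theta_{\mathcal A}\ne0\}$.

**Translation-invariant layers.** Suppose $f$ is invariant under translations along $\mathbb 1_{\mathcal A}$, and let $P$ be the orthogonal projection onto this direction. Then $E(\theta)=E((I-P)\theta)+\frac\lambda2|P\theta|^2$. Under the hypothesis of Theorem 3.2, part 4 forces the exact field to split in the same way. Hence

$$P\dot\theta=\eta^{-1}\log(1-\eta\lambda)\,P\theta .$$

The decay rate per step is $-\log(1-\eta\lambda)$, as one can also read off from GD directly. The rate in [1] consists of its first two Taylor terms. For $\eta\lambda=10^{-3}$, the exact rate is $1.00050033\times10^{-3}$ to the digits shown, and the measurement in Table 1 of [1] is $1.00050035\times10^{-3}$.

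## 6 Conclusion and Limitations

In three settings, the formal counter term is the expansion of a true counter term with zero discretization error. It is smooth on the basins of Morse–Bott minima, and continuous on whole sublevel sets of Morse–Smale losses.

We do not obtain one global equation for every smooth loss. In particular, Theorem 3.3 excludes non-isolated critical points. The thresholds $\eta_0$ are not explicit, and the counter terms are not given in closed form. We treat only full-batch GD and report no new experiments.

## Appendix A: Proofs

We often omit the subscript $\eta$. The notation $O(\eta^\infty)$ means $O(\eta^N)$ for every $N$. A smooth function is *flat* on a set if it vanishes there together with all its derivatives. A function that is smooth for $\eta>0$, with all derivatives locally uniformly $O(\eta^\infty)$, extends smoothly to $\eta=0$ and is flat there.

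The pullback of a field is $F^*Y=(DF)^{-1}\,Y\circ F$. Every smooth field is invariant under pullback by its own time maps. Positive constants $c,C$ may change from line to line.

### A.1 Two Lemmas

In these lemmas $g$ may be any smooth vector field, with $H=Dg$.

**Lemma A.1.** *There is a smooth family of fields $\hat X_\eta$ with Taylor series $-g-\sum_\alpha\eta^{\alpha+1}\tilde\xi_\alpha$ that vanishes at every zero of $g$. If $\Phi_\eta$ is its time-$\eta$ map, then $\Phi_\eta-F_\eta$ is flat at $\eta=0$.*

*Proof.* Each term of (3) begins with $\mathcal D_{k_1}$, where $k_1\le\alpha$. By induction, every $\tilde\xi_\alpha$ vanishes where $g$ does. Let $\chi$ be a cutoff equal to $1$ near $0$, and take the Borel sum

$$\hat X_\eta=-g-\sum_\alpha\chi(\eta/\epsilon_\alpha)\,\eta^{\alpha+1}\tilde\xi_\alpha .$$

It converges locally in $C^\infty$ if $\epsilon_\alpha\to0$ fast enough.

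With $V=\sum_k\eta^k\Xi_k$, the Taylor series of $\Phi_\eta(\theta)$ is the Lie series

$$\theta-\eta V+\sum_{i\ge2}\frac{(-\eta)^i}{i!}(V\cdot\nabla)^{i-1}V.$$

Equation (3) says that its coefficient of $\eta^{\alpha+2}$ vanishes for each $\alpha\ge0$. ∎

**Lemma A.2.** *Let $B$ be compact, with $I-\eta H$ invertible on $[0,\eta_1]\times B$. For every $m$ there is $C$ such that, whenever $\theta,F\theta,\dots,F^n\theta\in B$,*

$$|(F^n)^*R|_m(\eta,\theta)\le C(1+n)^Ce^{Cn\eta}\,|R|_m(\eta,F^n\theta)\tag{4}$$

*for every smooth family of fields $R$. Here $|\cdot|_m$ is the largest norm of a derivative in $(\eta,\theta)$ of order at most $m$, with $n$ held fixed.*

*Proof.* Put $x_j=F^j\theta$. For a multi-index $\beta\neq0$,

$$\partial^\beta x_{j+1}=(I-\eta H(x_j))\,\partial^\beta x_j+r_j.$$

Here $r_j$ is a polynomial, with bounded coefficients, in derivatives of $x_j$ of lower order. On $B$ we have $\|(I-\eta H)^{\pm1}\|\le1+C\eta$. Induction on $|\beta|$ bounds $\partial^\beta x_n$ by $C(1+n)^Ce^{Cn\eta}$.

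Also $\|(DF^n)^{-1}\|\le e^{Cn\eta}$. Derivatives of this inverse are polynomials in the inverse and in derivatives of $DF^n$. The chain and product rules give (4). ∎

### A.2 Proof of Theorem 3.1

Multiplying $E$ by a cutoff equal to $1$ near $K$, we may assume $E\in C_c^\infty(\mathbb R^d)$. Then $\hat X$ has a complete flow. Choose a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ near $K$, with compact support in $\{g\ne0\}$. Set

$$G(x,u)=\chi(x)\,[F(x+u)-\Phi(x)].$$

Then $G(x,0)$ is flat at $\eta=0$, and $\|\partial_uG\|\le1+C\eta$.

For small $\eta$, we have $E(\Phi x)\le E(x)-c\eta$ on $\operatorname{supp}\chi$. So there is $T$, independent of $\eta$, such that no $\lceil T/\eta\rceil$ consecutive points of a $\Phi$-orbit all lie in $\operatorname{supp}\chi$. Given $x$ and $n\ge\lceil T/\eta\rceil$, define

$$x_j=\Phi^{j-n}x,\qquad u_0=0,\qquad u_{j+1}=G(x_j,u_j),\qquad u(x):=u_n .$$

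The recursion resets to zero whenever $\chi(x_j)=0$, so $u(x)$ does not depend on $n$. Hence $u$ is smooth for $\eta>0$ and satisfies $u(\Phi x)=G(x,u(x))$.

To estimate $u$, take $n=O(1/\eta)$. From $|u_{j+1}|\le(1+C\eta)|u_j|+O(\eta^\infty)$ we get $u_j=O(\eta^\infty)$. Each $x_j$ is a flow map at the bounded time $(j-n)\eta$, so its derivatives in $(\eta,x)$ are bounded by powers of $1/\eta$.

Differentiating the recursion gives $\partial^\beta u_{j+1}=\partial_uG\,\partial^\beta u_j+r_j$. Every term of $r_j$ contains either a lower-order derivative of $u_j$, or a derivative of $G$ in $(\eta,x)$ alone. The latter is $O(\eta^\infty)+O(|u_j|)$. By induction on $|\beta|$, all derivatives of $u$ are $O(\eta^\infty)$.

Thus, for small $\eta$, $h=\mathrm{id}+u$ is a diffeomorphism, and the pushforward $X=h_*\hat X$ differs from $\hat X$ by a term flat at $\eta=0$. The time-$\eta$ map of $X$ is $h\Phi h^{-1}$. Where $\chi(x)=1$, the recursion gives $h(\Phi x)=F(hx)$. For small $\eta$ this covers all $x\in h^{-1}(K)$. So $\xi=-(X+g)/\eta$ has the required properties. ∎

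### A.3 Proof of Theorem 3.2

We first prove a local statement.

**Lemma A.3.** *Let $g$ be a smooth vector field near $p$ whose zero set is a submanifold $M\ni p$. Suppose $H(q)=Dg(q)$ is symmetric and positive semidefinite, with kernel $T_qM$, for $q\in M$. Let $\eta_1>0$ satisfy $\eta_1\|H(p)\|<1$, and put*

$$A_\eta(q)=\eta^{-1}\log(I-\eta H(q))=-\int_0^1H(q)(I-s\eta H(q))^{-1}ds.$$

*There are an arbitrarily small open neighborhood $U$ of $p$ and a smooth family $X$ on $[0,\eta_1]\times U$ such that:*

*(a) $X-\hat X$ is flat at $\eta=0$, and on $M$ we have $X=0$ and $DX=A$.*

*(b) $U$ is forward invariant under the flow of $X_\eta$, whose orbits converge to points of $M\cap U$. The time-$\eta$ map is $F_\eta$.*

*(c) Fix $\eta\in(0,\eta_1]$. If a smooth field near $p$ has time-$\eta$ map $F_\eta$, vanishes on $M$, and has a Jacobian with real spectrum on $M$, then it equals $X_\eta$ near $p$.*

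*Proof.* Work in a small ball around $p$. Let $\pi$ be the nearest-point projection to $M$, and let $\delta(\theta)=|\theta-\pi\theta|$. On $M$, the nonzero eigenvalues of $H$ lie in an interval $[\mu,\Lambda]$ with $\mu>0$ and $\eta_1\Lambda<1$.

On a small enough ball, $\langle DF\,v,v\rangle\ge\kappa|v|^2$ for some $\kappa>0$. Therefore

$$|Fx-Fy|\ge\kappa|x-y|,\qquad\|(DF)^{-1}\|\le\kappa^{-1}.\tag{5}$$

Call a smooth family $X$ *admissible* if $X=0$ and $DX=A$ on $M$.

**Step 1: Trapping neighborhoods.** With $q=\pi\theta$, we have $F\theta-q=(I-\eta H(q))(\theta-q)+O(\eta\delta^2)$. Since $\theta-q$ is normal to $M$,

$$\delta(F\theta)\le(1-c\eta)\,\delta(\theta),\qquad|F\theta-\theta|\le C\eta\,\delta(\theta).\tag{6}$$

We also have $A\preceq-H$ on $M$. So along the flow of an admissible family, near $p$, $\dot\delta\le-c\delta$ and $|\dot\theta|\le C\delta$.

For large $C'$, the function $|\theta-p|+C'\delta(\theta)$ is therefore nonincreasing under both dynamics. Its small strict sublevel sets are forward invariant, and their orbits converge to points of $M$ inside them. We always take $U$ of this form and shrink it when needed.

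**Step 2: Matching all derivatives along $M$.** Define

$$X^{(1)}(\theta)=\hat X(\theta)+\big(A-D\hat X\big)(\pi\theta)\,(\theta-\pi\theta).$$

Both $A(q)$ and $D\hat X(q)$ annihilate $T_qM$, so $X^{(1)}$ is admissible. By Lemma A.1, $e^{\eta D\hat X(q)}-(I-\eta H(q))$ is flat at $\eta=0$. Taking logarithms shows that $X^{(1)}-\hat X$ is flat there too.

For an admissible $X$ with time-$\eta$ map $\Phi^X$, let $\Delta(X)=(\Phi^X-F)/\eta$. This is smooth down to $\eta=0$. It is $O(\delta^2)$ because $e^{\eta A}=I-\eta H$ on $M$.

Let $Y=O(\delta^k)$ be smooth, with $k\ge2$. Its degree-$k$ Taylor term $Y_q$ at $q\in M$ is a homogeneous polynomial map that depends only on the normal component of its argument. Start the flows of $X+Y$ and $X$ at $q+v$. Their difference $w$ satisfies

$$\dot w=Aw+Y_q(e^{tA}v)+O(|v|^{k+1}),\qquad w(0)=0.$$

Hence

$$[\Delta(X+Y)-\Delta(X)](q+v)=(\mathcal T_kY_q)(v)+O(|v|^{k+1}),\tag{7}$$

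where

$$(\mathcal T_kP)(v)=\int_0^1e^{(1-s)\eta A}\,P(e^{s\eta A}v)\,ds .$$

Take an orthonormal eigenbasis $(b_j)$ of $A$, with real eigenvalues $a_j$. Each monomial $v^\nu b_j$ in the normal variables is an eigenvector of $\mathcal T_k$, with eigenvalue

$$\int_0^1\exp\big(\eta[(1-s)a_j+s\,\nu\cdot a]\big)\,ds>0.$$

So $\mathcal T_k$ is invertible. Its definition is smooth in $(\eta,q)$, and so is its inverse. No smooth choice of eigenbasis is needed.

Suppose $\Delta(X^{(k-1)})=O(\delta^k)$, with degree-$k$ terms $\Delta_q$. Set

$$Y^{(k)}(\theta)=-(\mathcal T_k^{-1}\Delta_{\pi\theta})(\theta-\pi\theta),\qquad X^{(k)}=X^{(k-1)}+Y^{(k)}.$$

By (7), $\Delta(X^{(k)})=O(\delta^{k+1})$. If $X^{(k-1)}-\hat X$ is flat at $\eta=0$, then so is $\Delta(X^{(k-1)})$, and hence so is $Y^{(k)}$. Thus all the $Y^{(k)}$ are flat at $\eta=0$.

Now take the Borel sum

$$\bar X=X^{(1)}+\sum_{k\ge2}\chi(\delta^2/\epsilon_k^2)\,Y^{(k)},$$

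with $\epsilon_k$ so small that the $k$th term has $C^{k-1}$ norm at most $2^{-k}$. Then $\bar X$ is admissible and $\bar X-\hat X$ is flat at $\eta=0$. Since $\bar X-X^{(k)}=O(\delta^{k+1})$ for every $k$, the difference $\Phi^{\bar X}-F$ is flat both at $\eta=0$ and on $[0,\eta_1]\times M$.

**Step 3: An invariant field.** Put

$$R=F^*\bar X-\bar X=F^*\bar X-(\Phi^{\bar X})^*\bar X .$$

It is flat on the same two sets. So, for all $m$ and $N$,

$$|R|_m\le C_{m,N}\min(\eta^{2N},\delta^{2N})\le C_{m,N}\,\eta^N\delta^N.$$

For $\eta>0$ define $Z=\sum_{n\ge0}(F^n)^*R$ on $U$. By (4) and (6),

$$\sum_{n\ge0}|(F^n)^*R|_m\le C'_{m,N}\,\eta^N\delta^N\sum_{n\ge0}(1+n)^{C}e^{(C-cN)n\eta}\le C''_{m,N}\,\eta^{N-C-1}\delta^N$$

as soon as $cN\ge C+1$. Here $C$ depends on $m$ but not on $N$. Hence $Z$ is smooth, and it is flat at $\eta=0$ and on $M$.

The family $X=\bar X+Z$ satisfies (a). It also satisfies $F^*X=X$, because $F^*Z=Z-R$.

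**Step 4: Its time map is GD.** Shrink $U$ so that it also traps the flow of $X$. Fix $\eta>0$ and let $\Psi=\Phi^X$. Since $F^*X=X$, the maps $\Psi$ and $F$ commute. Also $\Psi-F$ is flat on $M$. By (5) and (6),

$$\kappa^n|\Psi\theta-F\theta|\le|F^n\Psi\theta-F^{n+1}\theta|=|(\Psi-F)(F^n\theta)|\le C_N(1-c\eta)^{nN}.$$

Choose $N$ with $(1-c\eta)^N<\kappa$ and let $n\to\infty$. This gives $\Psi=F$ and proves (b).

**Step 5: Uniqueness.** Let $X'$ be as in (c). A matrix with real spectrum is the principal logarithm of its exponential, so $DX'=A$ on $M$. Thus $Y=X'-X$ is $O(\delta^2)$.

If $Y=O(\delta^k)$, then (7) gives $\mathcal T_kY_q=0$, so $Y=O(\delta^{k+1})$. Hence $Y$ is flat on $M$. Since $F^*Y=Y$, on a small trapping neighborhood

$$|Y(\theta)|\le\kappa^{-n}|Y(F^n\theta)|\le C_N\,\kappa^{-n}(1-c\eta)^{nN}.$$

For $N$ as in Step 4, the right side tends to zero. ∎

We now prove Theorem 3.2.

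*Proof.* For $\eta<1/L$ we have $DF\succeq(1-\eta L)I$. So $F$ is an injective, proper local diffeomorphism, and hence a diffeomorphism of $\mathbb R^d$.

Fix $\eta_1\in(0,1/L)$. For each $p\in M$, take $U_p$ and $X^p$ from Lemma A.3. For $\eta\le\eta_1$, a point belongs to $\Omega_\eta$ exactly when its orbit enters some $U_p$. This condition is open in $(\eta,\theta)$. At $\eta=0$, openness uses the convergence of Euler's method on bounded time intervals.

For $\eta>0$ and $F^n\theta\in U_p$, define

$$X(\theta)=\big((F^n)^*X^p\big)(\theta).$$

This is independent of $n$, because $F^*X^p=X^p$. If the orbit enters both $U_p$ and $U_{p'}$, its limit lies in both. Lemma A.3(c) at that limit shows that the two definitions agree. The same argument gives independence of $\eta_1$. Thus $X$ is well defined and smooth on $\Omega\cap\{\eta>0\}$.

Let $\varphi^p_t$ be the flow of $X^p$. The curve $F^{-n}\varphi_t^pF^n\theta$ solves (1) in $\Omega_\eta$ for all $t\ge0$, and it equals $F^k\theta$ at $t=k\eta$. This proves parts 1 and 3. Any field as in part 4 agrees with $X$ near $M$ and is $F$-invariant, so it agrees with $X$ on $\Omega_\eta$.

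It remains to treat $\eta=0$. Let $\theta_0\in\Omega_0$, and choose $T$ such that GF from $\theta_0$ lies in some $U_p$ at time $T$. For $\theta$ near $\theta_0$, small $\eta$ and $n=\lceil T/\eta\rceil$, the first $n$ iterates stay in a fixed compact set. Moreover, $F^n\theta$ lies in a fixed compact subset of $U_p$. We have

$$X-\hat X=(F^n)^*(X^p-\hat X)+\sum_{j<n}(F^j)^*(F^*\hat X-\hat X).$$

This identity holds near $(\eta,\theta)$ with $n$ fixed, so it may be differentiated. Both $X^p-\hat X$ and $F^*\hat X-\hat X$ are flat at $\eta=0$. Since $n\eta$ is bounded, (4) shows that every derivative of $X-\hat X$ is $O(\eta^\infty)$.

So $X$ is smooth on $\Omega$, with $X_0=-g$, and $\xi=-(X+g)/\eta$ is smooth with Taylor series (3). ∎

### A.4 Proof of Theorem 3.3

**Step 1: Reduction to a torus.** Choose $b>a$ such that $[a,b]$ contains no critical value. Compose $E$ with a smooth nondecreasing function that is the identity below $b$ and constant above $b+1$. The result is constant outside a cube, so it defines a function on a large flat torus $\mathbb T$. A small perturbation above the level $(a+b)/2$ makes it a Morse function whose new critical points have distinct values. We still call it $E$. The set $K=\{E\le a\}$ is unchanged.

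We next modify $\nabla E$ above $K$ to obtain transversality everywhere, as in [25]. We use [27, Lemma 4.7]: by changing a gradient-like field inside a band of regular levels, one can compose its transition map across the band with any diffeomorphism isotopic to the identity.

Treat the new critical points $p$ in order of increasing value. In a level just below $p$, the transversality theorem gives an isotopy that makes the unstable sphere of $p$ transverse to the finitely many stable manifolds. Realize this isotopy in a thin band just above that level. Intersections treated earlier lie below the band and are unaffected.

We obtain a smooth field on $\mathbb T$, still called $g$, such that:

- $g=\nabla E$ near $K$ and near every critical point;
- $\nabla E\cdot g>0$ away from the critical points;
- all stable and unstable manifolds of $-g$ meet transversally.

Define $H$, $F$ and $\hat X$ from this $g$. The coefficients (3) are unchanged near $K$. Let $\varphi_t$ be the flow of $\hat X_\eta$, so that $\Phi=\varphi_\eta$.

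From now on $\eta$ is small. Then $F$ is a diffeomorphism of $\mathbb T$, and the zeros of $g$ are hyperbolic fixed points of $F$. These zeros are nondegenerate and $\hat X$ vanishes at them, so $|\hat X+g|\le C\eta|g|$. It follows that

$$\nabla E\cdot\hat X\le-c|g|^2.\tag{8}$$

In particular, every $\varphi$-orbit converges to a zero of $g$ in each time direction.

We regard differences of nearby points of $\mathbb T$ as vectors. With the supremum metric, small balls in $\mathbb T^{\mathbb Z}$ are then balls in $\ell^\infty=\ell^\infty(\mathbb Z,\mathbb R^d)$. Write $o(x)=(\Phi^nx)_{n\in\mathbb Z}$ for the orbit of $x$.

**Step 2: A right inverse along every orbit.** For $\mathbf x\in\mathbb T^{\mathbb Z}$ put $B_n=I-\eta H(x_n)$. Define the operator $S=S_{\mathbf x}$ and its transpose by

$$(Su)_n=u_{n+1}-B_nu_n,\qquad(S^\top v)_n=v_{n-1}-B_n^\top v_n.$$

We claim that there is $c>0$ such that, for all small $\eta$, all orbits $\mathbf x=o(x)$ and all $v\in\ell^\infty$,

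$$\|S^\top v\|_\infty\ge c\eta\,\|v\|_\infty.\tag{9}$$

Suppose not. Then there are $\eta_j\to0$, points $x^j$, and sequences $v^j$ with $\|v^j\|_\infty=1$ and $\|S^\top v^j\|_\infty=o(\eta_j)$. After shifting indices, $|v^j_0|\ge1/2$. Uniformly in $n$,

$$v^j_n-v^j_{n-1}=\eta_jH(x^j_n)^\top v^j_n+o(\eta_j).$$

The piecewise linear interpolants on the grids $\eta_j\mathbb Z$ are uniformly Lipschitz. Pass to a subsequence along which they converge locally uniformly and $x^j$ converges. The limit is a bounded nonzero solution of

$$\dot v=H(x(t))^\top v$$

along an orbit $x(t)$ of $-g$. This orbit runs from a zero $p$ to a zero $q$, and may be constant.

If $\dot w=-H(x(t))w$, then $v\cdot w$ is constant. If $w(0)$ is tangent to $W^s(q)$, then $w\to0$ as $t\to+\infty$. If $w(0)$ is tangent to $W^u(p)$, then $w\to0$ as $t\to-\infty$. So $v(0)$ is orthogonal to both tangent spaces. By transversality they span $\mathbb R^d$, which is a contradiction. This proves (9).

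We next pass to $\ell^2$. For $v\in\ell^2$ and $m\in\mathbb Z$, apply (9) to the sequence $\omega_nv_n$, where $\omega_n=e^{-c\eta|n-m|/4}$. Commuting the weight with $S^\top$ costs at most $\frac{c\eta}2\|\omega v\|_\infty$. Therefore

$$\tfrac{c\eta}2\,|v_m|\le\sup_n\omega_n|(S^\top v)_n|.$$

Square this, bound the supremum by a sum, and sum over $m$. The result is $\|S^\top v\|_2^2\ge c'\eta^3\|v\|_2^2$. Hence $c'\eta^3I\preceq SS^\top\preceq9I$ on $\ell^2$, and

$$(SS^\top)^{-1}=\frac19\sum_{k\ge0}\Big(I-\frac{SS^\top}9\Big)^k.\tag{10}$$

The matrix $SS^\top$ is block tridiagonal. So the $k$th term has at most $2k+1$ nonzero blocks in each row, each of norm at most $(1-c'\eta^3/9)^k$. The series thus converges in the operator norm of $\ell^\infty$, uniformly in $x$, and its sum has norm $O(\eta^{-6})$.

Let $\mathcal O$ be the open set of sequences at distance less than $\eta^7$ from some orbit $o(x)$. By a Neumann series, $SS^\top$ remains invertible on $\ell^\infty$ for $\mathbf x\in\mathcal O$, with the same order of bound. Thus $J_{\mathbf x}=S^\top(SS^\top)^{-1}$ is smooth on $\mathcal O$, and

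$$SJ=I,\qquad\|J\|=O(\eta^{-6}),\qquad\|D_{\mathbf x}J\|=O(\eta^{-12}).$$

**Step 3: Correcting whole orbits.** Define

$$Q(\mathbf x,u)_n=F(x_n+u_n)-\Phi(x_n)-B_nu_n.$$

This map acts coordinatewise by a smooth function with bounded derivatives, so it is smooth in the supremum norm. By Lemma A.1,

$$\|Q\|+\|D_{\mathbf x}Q\|\le O(\eta^\infty)+C\|u\|^2,\qquad\|D_uQ\|\le C\|u\|.$$

For $\mathbf x\in\mathcal O$, the map $u\mapsto J_{\mathbf x}Q(\mathbf x,u)$ therefore sends the ball $\|u\|\le\eta^7$ into its interior, with Lipschitz constant $O(\eta)$. Its fixed point $\mathcal U(\mathbf x)$ is $O(\eta^\infty)$. By the implicit function theorem, $\mathcal U$ is smooth, with

$$D\mathcal U=(I-JD_uQ)^{-1}\big((D_{\mathbf x}J)Q+JD_{\mathbf x}Q\big).$$

Consequently,

$$\sup_{\mathcal O}\big(\|\mathcal U\|+\|D\mathcal U\|\big)=O(\eta^\infty).\tag{11}$$

Differentiating once more shows that $D^2\mathcal U$ is bounded on $\mathcal O$ for fixed $\eta$. By uniqueness of the fixed point, $\mathcal U$ commutes with the shift of indices.

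Set $h(x)=x+\mathcal U(o(x))_0$. For $\mathbf x=o(x)$ and $u=\mathcal U(\mathbf x)$, the identity $Su=Q(\mathbf x,u)$ reads $x_{n+1}+u_{n+1}=F(x_n+u_n)$. Hence

$$F^nh(x)=h(\Phi^nx)=\Phi^nx+\mathcal U(o(x))_n\qquad(n\in\mathbb Z).\tag{12}$$

At a zero $q$ of $g$ we have $Q(o(q),0)=0$, so $h(q)=q$.

**Step 4: The map $h$ is a homeomorphism.** Series (10) converges uniformly, and its terms are banded matrices with entries continuous in $x$. So each coordinate of each fixed-point iterate, started from $u=0$, is continuous in $x$. These iterates converge uniformly. Hence $h$ is continuous.

Let $\varrho(x,x')=\sup_n|\Phi^nx-\Phi^nx'|$. If $\varrho(x,x')<\eta^7$, the segment from $o(x)$ to $o(x')$ lies in $\mathcal O$. Then (11) and (12) give

$$\tfrac12\varrho(x,x')\le\sup_n|F^nh(x)-F^nh(x')|\le2\varrho(x,x').\tag{13}$$

If $h(x)=h(x')$, then (11) and (12) first give $\varrho(x,x')=O(\eta^\infty)$, and (13) then gives $x=x'$. So $h$ is injective. Its image is compact, and open by invariance of domain. Thus $h$ is a homeomorphism of $\mathbb T$.

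**Step 5: The vector field.** The flow $\psi_t=h\varphi_th^{-1}$ satisfies $\psi_\eta=F$. The curve $t\mapsto o(\varphi_tx)=(\varphi_{t+n\eta}x)_n$ is smooth in the supremum metric, and each of its derivatives is bounded uniformly in $x$. Hence $t\mapsto\psi_t(y)$ is smooth.

Define $X(y)=\partial_t\psi_t(y)|_{t=0}$. Explicitly,

$$X(h(x))=\hat X(x)+\Big[D\mathcal U(o(x))\,\big(\hat X(\Phi^nx)\big)_n\Big]_0.\tag{14}$$

By the group law, $\psi_t(y)$ solves $\dot y=X(y)$. For fixed $\eta$, the second time derivative of $\psi_t(y)$ is bounded uniformly in $y$. So $X$ is a uniform limit of continuous difference quotients, and is continuous.

By (11) and (14), $\sup|X-\hat X|=O(\eta^\infty)$. This proves part 3 for $\xi=-(X+g)/\eta$. It also gives $\nabla E\cdot X<0$ on $\{E=a\}$, so solutions that start in $K$ stay in $K$. Parts 1 and 2 will follow once we show that the curves $\psi_t(y)$ are the only solutions.

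**Step 6: Uniqueness of solutions.** Fix $\eta$. Constants may now depend on it. We need two facts.

*(i) For each $x_0$ there are $r,C>0$ such that*

$$|X(hx)-X(hx')|\le C|hx-hx'|$$

*whenever $\varrho(x,x_0)<r$ and $\varrho(x',x_0)<r$.*

By (14) and the bound on $D^2\mathcal U$, the left side is at most $C\varrho(x,x')$ for small $r$. Put $w_n=F^nhx-F^nhx'$. By (13), it suffices to prove $\sup_n|w_n|\le C|w_0|$.

The points $F^nhx_0$ converge to a zero $q$ as $n\to+\infty$, and $DF(q)$ is hyperbolic. Summing the stable part forward and the unstable part backward gives, for every bounded sequence,

$$\sup_{n\ge m}|w_n|\le C_q\Big(|w_m|+\sup_{n\ge m}|w_{n+1}-DF(q)w_n|\Big).$$

Choose $m$ large and $r$ small. By (13), both $F$-orbits are then so close to $q$ for $n\ge m$ that $|w_{n+1}-DF(q)w_n|\le|w_n|/(2C_q)$. Hence $\sup_{n\ge m}|w_n|\le2C_q|w_m|$. For $0\le n\le m$ we have $|w_n|\le C|w_0|$, since $F$ is Lipschitz. The same argument for $F^{-1}$ handles $n\le0$. This proves (i).

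For the second fact, let $E_\pm(x)=\lim_{t\to\pm\infty}E(\varphi_tx)$. These functions are flow invariant and take finitely many values. By (8), $E_+$ is an infimum and $E_-$ a supremum of continuous functions. So, for all $x$ near a given $x_0$,

$$E_+(x)\le E_+(x_0),\qquad E_-(x)\ge E_-(x_0).\tag{15}$$

*(ii) If $x\to x_0$ while $E_\pm(x)=E_\pm(x_0)$, then $\varrho(x,x_0)\to0$.*

Let $q$ be the forward limit of $x_0$, and let $\epsilon>0$ be small. By (8), an orbit that travels from the ball $B(q,\epsilon/2)$ to the outside of $B(q,\epsilon)$ decreases $E$ by at least some $\tau>0$. Choose $T$ with $\varphi_Tx_0\in B(q,\epsilon/2)$ and $E(\varphi_Tx_0)<E_+(x_0)+\tau$.

Both conditions hold for $x$ near $x_0$. If $E_+(x)=E_+(x_0)$, the remaining decrease of $E$ is less than $\tau$, so $\varphi_tx$ stays in $B(q,\epsilon)$ for $t\ge T$. Negative times are treated in the same way, and bounded times by continuity. This proves (ii).

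Now let $y(t)$ be any solution of $\dot y=X(y)$ on a compact interval, and put $x(t)=h^{-1}y(t)$. Choose $t_0$ that maximizes $(E_--E_+)(x(t))$, which takes finitely many values. The set

$$\mathcal I=\{t:\ y(t)=\psi_{t-t_0}y(t_0)\}$$

is closed and nonempty.

Let $t_1\in\mathcal I$. By flow invariance, $t_1$ is also a maximizer. So (15) forces $E_\pm(x(t))=E_\pm(x(t_1))$ for $t$ near $t_1$. By (ii), $\varrho(x(t),x(t_1))\to0$ as $t\to t_1$. Clearly also $\varrho(\varphi_{t-t_1}x(t_1),x(t_1))\to0$.

Thus (i) applies to the two solutions $y(t)$ and $\psi_{t-t_1}y(t_1)$ for $t$ near $t_1$. By Grönwall's inequality, they coincide there. Hence $\mathcal I$ is also open, and it is the whole interval. ∎

### A.5 Proof of Theorem 3.4

Here $F(\theta)=\theta+\eta(\theta-\theta^3)$ is increasing on $[0,1]$. Its fixed points $0$ and $1$ have multipliers $m_0=1+\eta$ and $m_1=1-2\eta\in(0,1)$.

By Koenigs' linearization theorem, there are real analytic local diffeomorphisms $P_i$ with $P_i(0)=i$ and $F(P_i(z))=P_i(m_iz)$. Orient them so that small $z>0$ is mapped into $(0,1)$. Since $F$ is a polynomial and $m_0>1$, the functional equation extends $P_0$ to a nonconstant entire function.

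Suppose a $C^1$ field $X$ has time-$\eta$ map $F$ on $[0,1]$. Then $X\circ F=F'X$, so $X(0)=X(1)=0$. In the coordinate $P_i$, the field becomes a function $Y$ with $Y(m_iz)=m_iY(z)$ for small $z\ge0$. Iterating toward $0$ gives $Y(z)=Y'(0)z$. The time map then forces $Y'(0)=a_i:=\eta^{-1}\log m_i$.

Let $\theta(t)$ be a solution in $(0,1)$. It tends to $0$ as $t\to-\infty$ and to $1$ as $t\to+\infty$. For very negative $t$, $\theta(t)=P_0(c_0e^{a_0t})$ with $c_0>0$. The relation $\theta(t+\eta)=F(\theta(t))$ extends this to all real $t$. For large $t$ we therefore have

$$P_0(c_0e^{a_0t})=P_1(c_1e^{a_1t}).$$

By the identity theorem, this holds on a half-plane $\operatorname{Re}t>t_0$. The right side is bounded there for large $t_0$, because $a_1<0$. The argument $c_0e^{a_0t}$ covers the exterior of a disc. So $P_0$ is bounded, contrary to Liouville's theorem. ∎

### A.6 Proof of Corollary 4.1

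Let $\xi$ and $X$ be as in Theorem 3.2. The family

$$R_\eta=\eta^{-\gamma}\Big(\xi-\sum_{\alpha<\gamma}\eta^\alpha\tilde\xi_\alpha\Big)$$

is smooth, vanishes on $M$, and satisfies $R_0=\tilde\xi_\gamma$. Let $\Theta(t;\eta,s)$ be the trajectory of $X_\eta+sR_\eta$ from $\theta_0$. The value $s=0$ gives the exact EoM, and $s=\eta^{\gamma+1}$ gives the truncated one. Moreover, $\partial_s\Theta(t;0,0)=w(t)$.

By Taylor's formula, it suffices to bound the first and second derivatives of $\Theta$ in $(\eta,s)$, uniformly in $t\ge0$ and for small $(\eta,s)$. By compactness, we may work near one initial point. On a bounded time interval the bounds follow from smooth dependence on parameters. After a large fixed time, the trajectories lie near the GF limit $p\in M$.

Choose coordinates $(y,z)$ with $M=\{z=0\}$ and with orthogonal differential at $p$. Include $\eta$ and $s$ among the variables $y$. Since the field vanishes on $M$, the system becomes

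$$\dot y=G_1(y,z)\,z,\qquad\dot z=G_2(y,z)\,z.$$

At the base point, $G_2$ is $-H(p)$ restricted to the normal space. So its symmetric part is at most $-cI$ nearby. Hence $|z(t)|\le e^{-ct}|z(0)|$ and $y$ moves by $O(|z(0)|)$, so the trajectory stays in the chart.

We show by induction on the order that every derivative $(Y,Z)$ of $(y,z)$ with respect to the initial data satisfies $Y=O(1)$ and $Z=O(e^{-ct/2})$. In the differentiated system, each term not involving $(Y,Z)$ contains $z$ or a lower-order derivative of $z$. Therefore

$$\tfrac{d}{dt}|Y|\le C|Z|+\rho,\qquad\tfrac d{dt}|Z|\le-c|Z|+\rho,\qquad \rho=Ce^{-ct}(|Y|+|Z|)+Ce^{-ct/2}.$$

The quantity $V=|Y|+(C/c)|Z|$ satisfies $\dot V\le C'e^{-ct}V+C'e^{-ct/2}$, so it is bounded. The inequality for $|Z|$ then gives $Z=O(e^{-ct/2})$. This completes the induction. ∎

### A.7 Proof of Corollary 4.2

Fix $\eta$ and write $F^2=\mathrm{id}-\eta g_2$, where $g_2=g+g\circ F$. For $q\in M$ near $p$,

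$$\eta Dg_2(q)=I-(I-\eta H(q))^2.$$

This matrix is symmetric and positive semidefinite, has kernel $T_qM$, and has norm less than $1$. In particular, the zero set of $g_2$ near $p$ is $M$. Lemma A.3, applied to the fixed field $g_2$ with $\eta_1=\eta$, gives a field $Y$ with time-$\eta$ map $F^2$.

The map $F$ is a local diffeomorphism that fixes $M$ pointwise and commutes with $F^2$. So $F^*Y$ satisfies the conditions of Lemma A.3(c), and $F^*Y=Y$ near $p$.

Let $\varphi_t$ be the flow of $X=Y/2$, and set $\sigma=F\circ\varphi_{-\eta}$. Near $p$, the map $\sigma$ commutes with the flow, and $\sigma^2=F^2\varphi_{-2\eta}=\mathrm{id}$. On a small trapping neighborhood, $F^{2j}=\varphi_{2j\eta}$ and $F^{2j+1}=\sigma\circ\varphi_{(2j+1)\eta}$ for all $j\ge0$. ∎
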